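\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\JER}{\operatorname{JER}}
\newcommand{\JERbar}{\overline{\operatorname{JER}}}
\newcommand{\JERhat}{\widehat{\operatorname{JER}}{}^0_B}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}[1]{\llbracket #1 \rrbracket}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Joint Error Rate control for Knockoffs:\\ a short proof, and a correction for aggregated draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

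\begin{document}
\maketitle

\begin{abstract}
The KOPI method of Blain, Thirion, Grisel and Neuvial bounds the False Discovery Proportion (FDP) of Knockoff-based selections by controlling a Joint Error Rate (JER). Its guarantee is stated first for one Knockoff draw, then for an arbitrary aggregate of several draws. We give a short proof of the single-draw guarantee, in full generality and with a non-asymptotic error term. It consists of one coordinatewise inequality and one use of Chebyshev's inequality. The aggregated guarantee is false as stated: in a two-variable model with harmonic mean aggregation of 50 draws, calibration at level $0.1$ gives a JER of at least $20/51$. We prove a corrected version, with different thresholds, that covers every nonnegative aggregation scheme and any dependence between draws.
\end{abstract}

\section{Introduction}

Knockoffs \cite{BC,CFJL} assess the conditional relevance of a variable by letting it compete with a synthetic copy. The standard guarantee concerns the average of the FDP, and the selection depends on which copies were drawn. Blain, Thirion, Grisel and Neuvial \cite{KOPI} proposed KOPI to deal with both issues. Their main result comes in three stages. Theorem~1 of \cite{KOPI} bounds the JER of one draw by a probability involving only coin flips. Theorem~2 states that thresholds calibrated on $B$ simulations of these coin flips have JER at most $\alpha+O_P(1/\sqrt B)$. Theorem~3 asserts the same after aggregating $D$ draws in an arbitrary way.

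We set out to simplify the proof of this result. This cannot be done for the last stage, because \emph{Theorem~3 of \cite{KOPI} is false}. We prove the first two stages at full strength, refute the third, and give a valid replacement for it.

Section~\ref{sec:related} reviews earlier arguments and Section~\ref{sec:refresher} fixes the setting. In Section~\ref{sec:main}, we prove Theorems~1 and~2 of \cite{KOPI}, under the same numbers, and then turn to aggregation. The counterexample is worked out in Section~\ref{sec:example}. Two standard facts are reproved in the appendix, so that no result on Knockoffs is taken on trust.

\section{Related work}
\label{sec:related}

Janson and Su \cite{JS} observed that negative signs of non-null variables can only reduce the number of false discoveries, and deduced a negative binomial bound at a single threshold. This observation also underlies our proof of Theorem~\ref{thm:null}. The closest argument we know is that of Ebadi et al.\ \cite[Lemma~1 and Corollary~2]{Ebadi}, which is pathwise and treats all thresholds at once. They make the non-null signs positive, append infinitely many virtual nulls, and compare counting processes stopped at successive negative signs. Li, Maathuis and Goeman \cite{LMG} also obtain joint $k$-FWER control; we have not been able to compare with their proof.

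The proof in \cite{KOPI} first expresses the statistics through sorted signs and introduces a count for each rank $k$. It treats the global null, then refers to \cite{JS} for the stochastic domination of each count in general. Taking the union over $k$ further requires this domination to hold jointly. We instead write the simulated signs directly into the Knockoff statistics and compare coordinates. No auxiliary counts, stopping indices, virtual hypotheses or separate global null case are needed, and ties and zeros are covered. Relative to \cite{Ebadi}, this is a more economical form of the same idea.

For calibration, \cite{KOPI} establishes a central limit theorem at a fixed threshold family and applies it to the family selected from the same simulations. We only need the variance at one family that does not depend on these simulations. This use of monotonicity is classical for empirical quantiles, and appears in this form in the work of Bates et al.\ \cite{Bates} on risk control. Song, Jin and Cand\`es \cite{SJC} calibrate envelopes by exchangeability, which bounds the error averaged over the simulations, whereas the statement of \cite{KOPI} concerns the error given the simulations.

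Our corrected aggregation applies the voting principle of Gasparin and Ramdas \cite{GR}, which goes back to R\"uger \cite{Ruger} for $p$-values. We are not aware of an earlier counterexample to Theorem~3 of \cite{KOPI}.

\section{Refresher on Knockoffs}
\label{sec:refresher}

\textbf{Notation.} We write $\ii{p}=\{1,\dots,p\}$. The $k$-th smallest of $(z_j)_{j\in S}$ is $z_{(k:S)}$, shortened to $z_{(k)}$ when $S=\ii{p}$. Inequalities between vectors are coordinatewise.

\medskip\noindent
\textbf{Problem setup.} The rows of $(\bX,\by)\in\mathbb R^{n\times p}\times\mathbb R^n$ are i.i.d.\ copies of $(\bx,y)$. The null variables form the set $\Hz=\{j: y\perp x_j\mid \bx_{-j}\}$, of size $p_0$. We look for $V$ such that, with probability at least $1-\alpha$, $|S\cap\Hz|\le V(S)$ for all $S\subset\ii p$. Dividing by $|S|$ then bounds the FDP of any nonempty selection.

\begin{definition}[Knockoffs and Knockoff statistics, \cite{CFJL}]
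\label{def:ko}
A vector $\tilde\bx$ is a Knockoff of $\bx$ if $\tilde\bx\perp y\mid\bx$ and, for each $j$, exchanging $x_j$ and $\tilde x_j$ preserves the law of $(\bx,\tilde\bx)$. The rows of $(\bX,\tilde\bX,\by)$ are then i.i.d.\ copies of $(\bx,\tilde\bx,y)$. A Knockoff statistic is a vector $\bW=g(\bX,\tilde\bX,\by)\in\mathbb R^p$ such that exchanging the $j$-th columns of $\bX$ and $\tilde\bX$ negates $W_j$ and leaves the other coordinates unchanged.
\end{definition}

The only property of $\bW$ that we use is the following, proved in Appendix~\ref{app:flip}.

\begin{lemma}[Sign symmetry, \cite{BC,CFJL}]
\label{lem:flip}
For any fixed $S\subset\Hz$, negating $(W_j)_{j\in S}$ preserves the law of $\bW$.
\end{lemma}

\noindent
\textbf{Aggregation schemes.} The $\pi$ statistics of \cite{AKO} are
\begin{equation}
\label{eq:pi}
\pi_j=\frac{1+|\{l: W_l\le -W_j\}|}{p}\quad\text{if } W_j>0,
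\qquad \pi_j=1\quad\text{otherwise.}
\end{equation}
Drawing $D$ Knockoff matrices for the same $(\bX,\by)$ gives vectors $\pi^1,\dots,\pi^D$. An aggregation scheme is a measurable function $f$, which produces $\overline\pi_j=f(\pi^1_j,\dots,\pi^D_j)$. Since thresholds are nonnegative, we take $f\ge0$. KOPI is implemented with the harmonic mean.

\section{Main contribution: a short proof of JER control}
\label{sec:main}

\subsection{From JER control to post hoc FDP bounds}

\begin{definition}[Joint Error Rate, \cite{BNR}]
A threshold family is a vector $\bt$ with $0\le t_1\le\dots\le t_{k_{max}}\le1$, where $k_{max}\le p$. Its Joint Error Rate is
\begin{equation}
\label{eq:jer}
\JER(\bt)=\PP\big(\exists k\in\ii{k_{max}\wedge p_0}:\ \pi_{(k:\Hz)}<t_k\big).
\end{equation}
Replacing $\pi$ by $\overline\pi$ defines $\JERbar(\bt)$.
\end{definition}

All simulations below are independent of the data and of the Knockoffs. When thresholds depend on simulations, error rates are understood conditionally on them, and are therefore random.

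\begin{proposition}[Post hoc bound, \cite{BNR}]
\label{prop:posthoc}
Outside the event in \eqref{eq:jer}, every $S\subset\ii p$ satisfies
\begin{equation}
\label{eq:V}
|S\cap\Hz|\le V^{\bt}(S):=\min_{k\in\ii{k_{max}}}\big(k-1+|\{j\in S:\pi_j\ge t_k\}|\big).
\end{equation}
\end{proposition}

See Appendix~\ref{app:posthoc} for the proof. FDP control thus reduces to JER control.

\subsection{Null $\pi$ statistics and coin flips}

\begin{definition}[$\pi^0$ statistics, \cite{KOPI}]
Given $\chi^0$ uniform on $\{-1,1\}^p$, define $\pi^0\in(0,1]^p$ by
\[
\pi^0_i=\frac{1+|\{l<i:\chi^0_l=-1\}|}{p}\quad\text{if }\chi^0_i=1,
\qquad\pi^0_i=1\quad\text{otherwise.}
\]
\end{definition}

\begin{theorem}[Theorem 1 of \cite{KOPI}]
\label{thm:null}
Every threshold family $\bt$ satisfies
\[
\JER(\bt)\le\JER^0(\bt):=\PP\big(\exists k\in\ii{k_{max}}:\ \pi^0_{(k)}<t_k\big).
\]
\end{theorem}

\begin{proof}
Take $\chi^0$ independent of $\bW$. List the nulls as $j_1,\dots,j_{p_0}$ by decreasing $|W_j|$, breaking ties by index, and overwrite their signs:
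\[
W'_{j_i}=\chi^0_i\,|W_{j_i}|\quad(i\le p_0),\qquad W'_j=W_j\quad(j\notin\Hz).
\]
Given $\bW$, this amounts to negating a uniformly random subset of the null coordinates, so $\bW'$ has the law of $\bW$ by Lemma~\ref{lem:flip}. Its $\pi$ statistics satisfy
\[
\pi'_{j_i}\ge\pi^0_i\qquad\text{for all } i\le p_0.
\]
Indeed, if $W'_{j_i}\le0$, the left side is $1$. Otherwise $\chi^0_i=1$, and each $l<i$ with $\chi^0_l=-1$ gives $W'_{j_l}=-|W_{j_l}|\le-W'_{j_i}$, so $j_l$ is counted in \eqref{eq:pi}. Hence $\pi'_{(k:\Hz)}\ge\pi^0_{(k)}$ for all $k\le p_0$, and the event \eqref{eq:jer} for $\pi'$ is contained in the event defining $\JER^0(\bt)$.
\end{proof}

\subsection{JER control via calibration}

\begin{definition}[Template and calibration, \cite{BNR,KOPI}]
\label{def:cal}
Draw $B$ independent copies of $\pi^0$, and let $\JERhat(\bt)$ be the fraction of them for which $\pi^0_{(k)}<t_k$ for some $k\in\ii{k_{max}}$. A template is a sequence of threshold families $\mathbf 0=\bT(0)\le\bT(1)\le\dots\le\bT(B')$, independent of these copies. The calibrated family $\bt^B_\alpha$ is the last $\bT(b)$ with $\JERhat(\bT(b))\le\alpha$.
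\end{definition}

The family $\bT(0)$ always qualifies. The \emph{quantile template} used in \cite{KOPI} is built from $B'$ further copies of $\pi^0$, by letting $T_k(b)$ be the $b$-th smallest of the $B'$ values of $\pi^0_{(k)}$.

\begin{theorem}[Theorem 2 of \cite{KOPI}, non-asymptotic form]
\label{thm:cal}
For any template, $\alpha\in(0,1)$, $B\ge1$ and $\varepsilon>0$, with probability at least $1-1/(4B\varepsilon^2)$,
\[
\JER(\bt^B_\alpha)\le\JER^0(\bt^B_\alpha)\le\alpha+\varepsilon.
\]
In particular, $\JER(\bt^B_\alpha)\le\alpha+O_P(1/\sqrt B)$, uniformly in $p$, $k_{max}$ and $B'$.
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:null}. For the second, condition on the template and let $\bt^*$ be its first member with $\JER^0(\bt^*)>\alpha+\varepsilon$; if there is none, we are done. If $\JER^0(\bt^B_\alpha)>\alpha+\varepsilon$, then $\bt^*\le\bt^B_\alpha$, so
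\[
\JERhat(\bt^*)\le\JERhat(\bt^B_\alpha)\le\alpha.
\]
But $\JERhat(\bt^*)$ is an average of $B$ i.i.d.\ Bernoulli variables with mean above $\alpha+\varepsilon$. By Chebyshev's inequality, it is at most $\alpha$ with probability at most $1/(4B\varepsilon^2)$. For $\varepsilon=M/\sqrt B$ this equals $1/(4M^2)$, which gives the last assertion.
\end{proof}

\subsection{FDP control for aggregated Knockoffs}
\label{sec:agg}

For $D$ draws, \cite{KOPI} runs the calibration of Definition~\ref{def:cal} with $\pi^0$ replaced by $\overline\pi^0$, the coordinatewise aggregate of $D$ \emph{independent} copies of $\pi^0$. Theorem~3 of \cite{KOPI} asserts that, for any $f$, the resulting family $\overline\bt{}^B_\alpha$ satisfies
\begin{equation}
\label{eq:claim}
\JERbar(\overline\bt{}^B_\alpha)\le\alpha+O_P(1/\sqrt B).
\end{equation}
The proof refers back to the single-draw case. The calibration step does carry over, but one also needs the analogue of Theorem~\ref{thm:null} for $\overline\pi$ and $\overline\pi^0$, and this fails.

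The procedure can be read in several ways. The copies of $\pi^0$ may or may not be sorted before aggregation. The template may be (a) the quantile template of $\overline\pi^0$, or (b) the aggregate of $D$ independent single-draw quantile templates. The next result, proved in Section~\ref{sec:example}, holds under each reading.

\begin{theorem}[Theorem 3 of \cite{KOPI} is false]
\label{thm:false}
Let $f$ be the harmonic mean, $\alpha\in(0,1/2)$, and $c$ the least integer with $\PP(\mathrm{Bin}(D,1/2)>c)<\alpha$. There is a model with $p=2$ and exact Knockoffs, drawn independently given the data, in which for $k_{max}=1$
\[
\JERbar(\overline\bt{}^B_\alpha)\ge\frac{D-c}{D+1}
\]
with probability tending to $1$ as $B,B'\to\infty$. The right side equals $1/5$ for $\alpha=0.1$ and $D=4$, and tends to $1/2$ as $D\to\infty$ for every fixed $\alpha$.
\end{theorem}

A valid procedure is obtained by letting the draws vote on the bound. Fix $r\in\ii D$ and let $\bt=\bt^B_{\alpha r/D}$ be the \emph{single-draw} family calibrated at level $\alpha r/D$. Let $V^d$ be the bound \eqref{eq:V} computed from $\bt$ and $\pi^d$, and put
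\begin{align*}
\overline V(S)&=\text{the $r$-th smallest of }V^1(S),\dots,V^D(S),\\
\tau_k&=\max\big\{s\in[0,1]:\ \overline V(\{j:\overline\pi_j<s\})\le k-1\big\},\qquad k\in\ii{k_{max}}.
\end{align*}
The maximum exists because $s=0$ qualifies and $s\mapsto\{j:\overline\pi_j<s\}$ is a left-continuous step function. Thus $\boldsymbol\tau$ is a data-dependent threshold family.

\begin{theorem}[JER and FDP control for aggregated draws]
\label{thm:agg}
For any aggregation scheme $f$ and any dependence between the $D$ Knockoff draws,
\[
\JERbar(\boldsymbol\tau)
\le\PP\big(\exists S:|S\cap\Hz|>\overline V(S)\,\big|\,\bt\big)
\le\frac Dr\JER^0(\bt)
\le\alpha+O_P(1/\sqrt B).
\]
\end{theorem}

\begin{proof}
If $\overline\pi_{(k:\Hz)}<\tau_k$, then $S=\{j:\overline\pi_j<\tau_k\}$ contains at least $k$ nulls while $\overline V(S)\le k-1$. This gives the first inequality. If $|S\cap\Hz|>\overline V(S)$, then at least $r$ of the bounds $V^d(S)$ fail, so by Proposition~\ref{prop:posthoc} the event \eqref{eq:jer} occurs for at least $r$ draws. Given $\bt$, the expected number of such draws is at most $D\JER^0(\bt)$ by Theorem~\ref{thm:null}, and Markov's inequality gives the second inequality. The third is Theorem~\ref{thm:cal} at level $\alpha r/D$.
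\end{proof}

With $r=\lceil D/2\rceil$, one reports the median of the $D$ bounds, calibrated at a level of at least $\alpha/2$. With $D=r=1$ and $f$ the identity, $\boldsymbol\tau\ge\bt^B_\alpha$, and the single-draw guarantee is recovered without loss.

\section{An exactly solvable experiment}
\label{sec:example}

\subsection{Draws that share the data: proof of Theorem~\ref{thm:false}}
\label{sec:shared}

\textbf{Setup.} Let $n\ge2$, and let $\bX,\tilde\bX^1,\dots,\tilde\bX^D$ be independent $n\times2$ matrices of i.i.d.\ standard Gaussians. Denoting columns by subscripts, set $\by=\bX_2$. Then $\Hz=\{1\}$ and each $\tilde\bX^d$ satisfies Definition~\ref{def:ko}. We use the marginal correlation statistic
\[
W^d_j=h(\bX_j)-h(\tilde\bX^d_j),\qquad h(\mathbf v)=|\mathbf v^\top\by|/\|\mathbf v\|_2.
\]
Since $k_{max}=1$, a threshold family is a single number. Note that $1\le c\le D$, and let $a=D/(D+c)$.

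\medskip\noindent
\textbf{True error rate.} By the Cauchy--Schwarz inequality, $W^d_2>0$ almost surely. Hence $\pi^d_1=1/2$ if $W^d_1>0$, and $\pi^d_1=1$ otherwise. The harmonic mean is
\[
\overline\pi_1=\frac D{D+N},\qquad N=|\{d:h(\tilde\bX^d_1)<h(\bX_1)\}|.
\]
Given $\by$, the $D+1$ values $h(\bX_1),h(\tilde\bX^1_1),\dots,h(\tilde\bX^D_1)$ are i.i.d.\ with a continuous law. So $N$ is \emph{uniform} on $\{0,\dots,D\}$, and
\[
\JERbar(a)=\PP(N>c)=\frac{D-c}{D+1}.
\]

\noindent
\textbf{Simulated error rate.} For $p=2$, the vector $\pi^0$ equals $(\frac12,\frac12)$, $(\frac12,1)$ or $(1,1)$, with probabilities $\frac14$, $\frac14$ and $\frac12$. It is already sorted, so sorting makes no difference. We get $\overline\pi^0_{(1)}=D/(D+N^0)$, where $N^0$ is \emph{binomial} with parameters $D$ and $1/2$. Since $\PP(N^0>c)<\alpha$, the law of large numbers shows that the empirical JER of $a$ is at most $\alpha$ with probability tending to $1$ as $B\to\infty$.

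\medskip\noindent
\textbf{Template.} The template contains $a$ with probability tending to $1$ as $B'\to\infty$. In case (a), it suffices that one of the $B'$ samples has $N^0=c$. In case (b), the $d$-th single-draw template equals $1/2$ for $1\le b\le M_d$ and $1$ afterwards, where the $M_d$ are independent $\mathrm{Bin}(B',1/2)$ variables. With probability tending to $1$, they are positive and distinct. When $b$ is the $c$-th largest of them, exactly $c$ templates equal $1/2$, and the aggregate is $a$.

\medskip\noindent
\textbf{Conclusion.} On these two events, calibration returns $\overline\bt{}^B_\alpha\ge a$, so $\JERbar(\overline\bt{}^B_\alpha)\ge(D-c)/(D+1)$. For $\alpha=0.1$ and $D=4$, we have $\PP(N^0>2)=5/16$ and $\PP(N^0>3)=1/16$, so $c=3$ and the bound is $1/5$. This contradicts \eqref{eq:claim}, whether $B'$ is large and fixed or tends to infinity with $B$. Finally, for fixed $\alpha$, the law of large numbers gives $c/D\to1/2$ as $D\to\infty$. \qed

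\medskip
For the values $\alpha=0.1$ and $D=50$ used in \cite{KOPI}, $\PP(N^0>29)\approx0.101$ and $\PP(N^0>30)\approx0.059$. Thus $c=30$, and the bound is $20/51\approx0.39$. The absence of noise is not essential: the $W^d_j$ are continuous in $\by$ and almost surely nonzero, so adding small enough independent Gaussian noise to $\by$ changes $\JERbar(a)$ arbitrarily little.

\subsection{Independent draws}

Assuming $\pi^1,\dots,\pi^D$ independent would not restore the aggregated analogue of Theorem~\ref{thm:null}. The simulation matches coordinates by rank, whereas the method matches them by variable.

To see this, keep the design and statistic above, but let $\by$ be standard Gaussian and independent of everything else, and give each draw its own independent data set. Both variables are now null. We have $\pi^d_j=1/2$ when $W^d_j>0$, unless the other statistic is negative and larger in modulus; in all other cases $\pi^d_j=1$. By sign symmetry and exchangeability of the two variables, $\PP(\pi^d_j=1/2)=\frac12-\frac18=\frac38$. As $D\to\infty$, both harmonic means $\overline\pi_j$ therefore converge in probability to $8/11$, while $\overline\pi^0_{(2)}$ converges to $4/5$. For $\bt=(0,3/4)$, the true JER tends to $1$ and the simulated JER tends to $0$.

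\section{Discussion}

For a single draw, the guarantee of \cite{KOPI} follows from two observations. Null $\pi$ statistics dominate the simulated ones coordinate by coordinate, and calibration can overshoot only by accepting the first bad member of the template.

For several draws, sign symmetry constrains each draw separately and does not determine their joint law. Because the lower bound of Theorem~\ref{thm:false} tends to $1/2$ for every $\alpha$, dividing the nominal level by a constant independent of $D$ cannot repair \eqref{eq:claim}. This does not contradict the coverage observed in the experiments of \cite{KOPI}, which concern other settings, but it shows that such coverage is not guaranteed in general. Theorem~\ref{thm:agg} provides a guarantee for a modified procedure. We make no claim that this procedure retains the power reported for KOPI.

\appendix
\section{Proofs of the standard facts}

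\subsection{Proof of Lemma~\ref{lem:flip}}
\label{app:flip}

The argument is that of \cite{CFJL}. By composition, it suffices to treat $S=\{j\}$ with $j\in\Hz$. Since $\tilde\bx\perp y\mid\bx$ and $j$ is null, the conditional law of $y$ given $(\bx,\tilde\bx)$ depends only on $\bx_{-j}$. Exchanging $x_j$ and $\tilde x_j$ fixes $\bx_{-j}$ and preserves the law of $(\bx,\tilde\bx)$, so it preserves the law of $(\bx,\tilde\bx,y)$. As the rows are independent, exchanging the $j$-th columns preserves the law of $(\bX,\tilde\bX,\by)$. Its effect on $\bW$ is to negate $W_j$. \qed

\subsection{Proof of Proposition~\ref{prop:posthoc}}
\label{app:posthoc}

Outside the event in \eqref{eq:jer}, for each $k\in\ii{k_{max}}$, at most $k-1$ nulls have $\pi_j<t_k$. Every other null in $S$ belongs to $\{j\in S:\pi_j\ge t_k\}$. \qed

\medskip
In \cite{KOPI}, the bound \eqref{eq:V} is printed with $\pi_j>t_k$. The weak inequality is needed because the $\pi_j$ are discrete. In the model of Section~\ref{sec:shared} with one draw and $t_1=1/2$, the JER is $0$, yet the strict version gives the bound $0$ to the null set $\{1\}$ with probability $1/2$.

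\end{document}
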